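\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\fz}{f_{\mathbf z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Exact Minimax Rates for Pairwise Ranking\\ with Gaussian Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
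\maketitle

\begin{abstract}
Lei and Shi derived learning rates for regularized pairwise ranking with Gaussian kernels under a Tsybakov condition, a margin-noise condition and a bound on the box-counting dimension. We prove that their estimator, differently tuned, converges polynomially faster and with no logarithmic factor, and we give a matching minimax lower bound. When the noise is also controlled for each object separately, the optimal rate is faster still, and beats the classification rate in the dimension of a single object. We further show that these assumptions are incompatible beyond a sharp threshold, because they forbid ties. After relaxing them to allow ties, we find the minimax rate for all finite values of the exponents. It has a phase transition. The upper bounds come from an oracle inequality for the ranking risk itself, valid for every distribution.
\end{abstract}

\section{Introduction}

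In retrieval, recommendation and screening, what matters is often which of two objects should come first. Pairwise ranking treats this as a supervised learning problem. An object is a draw $(X,Y)$ from a distribution $P$ on $\X\times\R$, where $\X\subset\R^d$ is compact. A \emph{ranking rule} is a measurable function $f:\X^2\to\R$, which places $x$ above $x'$ when $f(x,x')\ge0$. For two independent objects, its \emph{ranking risk} and \emph{excess ranking risk} are
\[
\mathcal R(f):=\mathbb P\big(Y>Y',\,f(X,X')<0\big)+\mathbb P\big(Y<Y',\,f(X,X')\ge0\big),\qquad
\cE(f):=\mathcal R(f)-\inf_g\mathcal R(g).
\]

For $w,u\in\R^{2d}$ and $\sigma>0$ let $G_w(u):=\exp(-\|w-u\|^2/\sigma^2)$, where $\|\cdot\|$ is the Euclidean norm. The \emph{pairwise Gaussian kernel} is
\[
K^\sigma((x,x'),w):=\tfrac12G_w(x,x')-\tfrac12G_w(x',x).
\]
All functions in its reproducing kernel Hilbert space $\mathcal H_{K^\sigma}$ are skew-symmetric. Given an i.i.d.\ sample $\mathbf z=\{(X_i,Y_i)\}_{i=1}^n$, put $S_{ij}:=\sgn(Y_i-Y_j)$, with $\sgn0=0$. We study the estimator
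\begin{equation}\label{fz}
\fz:=\mathop{\arg\min}_{f\in\mathcal H_{K^\sigma}}\Big\{\frac1{n(n-1)}\sum_{i\ne j}\psi\big(S_{ij}f(X_i,X_j)\big)+\lambda\|f\|_{K^\sigma}^2\Big\},
\end{equation}
chiefly for the hinge loss $\psi(s)=(1-s)_+$. Truncating $\fz$ does not change its sign, hence does not change $\cE(\fz)$.

To our knowledge, the best available rate for \eqref{fz} with the hinge loss is that of Lei and Shi \cite[Theorem 3]{LS}. If $P$ has Tsybakov exponent $q$ and margin-noise exponent $\beta$, and $\X$ has box-counting dimension $\varrho$, they obtain with high probability
\begin{equation}\label{old}
\cE(\fz)\lesssim n^{-\frac{\beta(q+1)}{\beta(q+2)+2\varrho(q+1)}}\log^{2d+1}n .
\end{equation}
No lower bound accompanies \eqref{old}. This paper determines the optimal rate. It makes the following contributions.
\begin{itemize}
\item We prove an oracle inequality for $\cE(\fz)$ that needs no assumption on $P$ (Theorem \ref{T1}). It is effective when $\lambda$ is large, whereas \cite{LS} takes $\lambda$ polynomially small. Its proof uses neither entropy numbers nor a calibration inequality.
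\item We deduce that
\begin{equation}\label{new}
\cE(\fz)\lesssim n^{-\frac{\beta(q+1)}{\beta(q+2-\min\{p,1\})+\varrho(q+1)}},
\end{equation}
also for a data-driven $\sigma$ (Theorem \ref{T2}). Here $p\in[0,q]$ is the exponent of the global noise condition considered in \cite[Section 5.5]{LS}. That condition is void for $p=0$, so \eqref{new} improves \eqref{old} under the same hypotheses.
\item We show that the hypotheses force $\beta q\le\varrho(q+1)$. In this whole range, except possibly when $\varrho=d$ and equality holds, no estimator can improve \eqref{new} by more than a constant factor (Theorem \ref{T3}).
\item We remove the restriction on the exponents by allowing ties, and find the exact minimax rate of the larger class (Theorem \ref{T4}). A second regime appears when $p<1$ and $\beta(2p-q)>\varrho(q+1)$.
\end{itemize}

Section \ref{S2} states the results and Section \ref{S3} relates them to the literature. The oracle inequality is proved in Section \ref{S4}, the upper rates in Section \ref{S5}, and the lower bounds in Section \ref{S6}.

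\section{Main Results}\label{S2}

Fix a version of the conditional law of $Y$ given $X=x$, for all $x\in\X$, and let $P_\X$ be the law of $X$. Define
\[
\eta(x,x'):=\E[\sgn(Y-Y')\mid X=x,X'=x'],\qquad \mu:=P_\X\otimes P_\X,\qquad d\nu:=|\eta|\,d\mu .
\]
In the notation of \cite{LS}, $\eta=\eta_+-\eta_-$. It is skew-symmetric, and we call $w\in\X^2$ a \emph{tie} if $\eta(w)=0$. Conditioning on $(X,X')$ gives
\begin{equation}\label{excess}
\cE(f)=\nu(\eta>0,\,f<0)+\nu(\eta<0,\,f\ge0)\le\nu(\eta f\le0).
\end{equation}
We bound the moments $\|\cE(\fz)\|_{L_t}:=(\E\,\cE(\fz)^t)^{1/t}$ for $t\ge1$. By Markov's inequality, any such bound, multiplied by $e$, holds for $\cE(\fz)$ with probability at least $1-e^{-t}$.

\begin{assumption}\label{Aloss}
The function $\psi:\R\to[0,\infty)$ is convex and differentiable at $0$, with $\psi'(0)<0$.
\end{assumption}

The loss enters only through
\[
\osc_\psi(\lambda):=\sup\big\{|c/\psi'(0)-1|:\ c\in\partial\psi(s),\ |s|\le\sqrt{\psi(0)/(2\lambda)}\big\},
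\]
which tends to $0$ as $\lambda\to\infty$. For the hinge loss it equals $0$ when $\lambda\ge1$. For the square loss $(1-s)^2$ it equals $(2\lambda)^{-1/2}$.

\begin{definition}\label{cells}
Fix $\sigma>0$, $n\ge2$ and $t\ge1$. A \emph{cube} is a set $R=\sigma(k+[0,1)^d)$, $k\in\mathbb Z^d$, that meets $\X$. Let $N$ be the number of cubes and $m_R:=P_\X(R)$. A \emph{cell} is a product $Q=R\times R'$ of two cubes. A cube is \emph{heavy} if $nm_R\ge t$, and $\cQ$ is the family of cells with two heavy factors. For heavy $R$ and $Q=R\times R'\in\cQ$ set
\[
\epsilon_R:=\sqrt{\frac t{nm_R}},\quad \epsilon_Q:=\max\{\epsilon_R,\epsilon_{R'}\},\quad
h_Q:=\max\Big\{\epsilon_Q,\frac{\nu(Q)}{\mu(Q)}\Big\},\quad \Lambda_Q:=\mu(Q)\frac{\epsilon_Q^3}{h_Q^2}.
\]
\end{definition}

Here $\epsilon_Q$ is the accuracy with which the mean of $\eta$ on $Q$ can be estimated. The cost $\Lambda_Q$ is small when the mean of $|\eta|$ exceeds this accuracy. Our oracle chooses a Borel set $T\subset\{\eta\ne0\}$ of pairs to rank correctly, and pays in full for the others. With $\inf\emptyset=\infty$, its approximation error is
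\[
\mathcal A(\sigma,T):=\nu(\X^2\setminus T)+\int e^{-\Delta_T^2/(2\sigma^2)}d\nu,\qquad
\Delta_T(u):=\inf\{\|w-u\|:w\in T,\ \eta(w)\eta(u)<0\}.
\]

\begin{theorem}\label{T1}
Let Assumption \ref{Aloss} hold. There is a constant $c_d$, depending only on $d$, such that for every $P$, all $n\ge2$, $\sigma,\lambda>0$, $t\ge1$ and every Borel set $T\subset\{\eta\ne0\}$,
\[
\|\cE(\fz)\|_{L_t}\le c_d\Big\{\mathcal A(\sigma,T)+\sum_{Q\in\cQ}e^{-\dist(Q,T)^2/(2\sigma^2)}\Lambda_Q+\frac{Nt}n+\osc_\psi(\lambda)\Big\}.
\]
\end{theorem}

To obtain rates, fix $L\ge1$, $0\le p\le q<\infty$, $\beta>0$ and $0<\varrho\le d$.

\begin{assumption}\label{Anoise}
For $P_\X$-almost every $x$ and all $s>0$,
\[
\mu(|\eta|\le s)\le Ls^q,\qquad P_\X\{x':|\eta(x,x')|\le s\}\le Ls^p .
\]
\end{assumption}

\begin{assumption}\label{Amargin}
Let $\Delta(w)$ be the distance from $w$ to $\{u\in\X^2:\eta(w)\eta(u)\le0\}$. Then $\nu(\Delta<s)\le Ls^\beta$ for all $s>0$.
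\end{assumption}

\begin{assumption}\label{Adim}
For $0<s\le1$, the set $\X$ is covered by at most $Ls^{-\varrho}$ sup-norm balls of radius $s$.
\end{assumption}

For $p=0$ these are Assumptions 4--6 of \cite{LS}, the hypotheses of \eqref{old}. The second inequality of Assumption \ref{Anoise} is the global condition $\mathbf{NA}(p)$ of \cite{CR,LS}. It implies the first with exponent $p$, so $p\le q$ is no restriction. Let $\cP$ be the class of all $P$, with their domains $\X\subset\R^d$, that satisfy Assumptions \ref{Anoise}--\ref{Adim}. Put $\bar p:=\min\{p,1\}$ and
\[
\gamma:=\frac{\beta(q+1)}{\beta(q+2-\bar p)+\varrho(q+1)},\qquad
\gamma':=\frac\beta{\beta+\varrho}\cdot\frac{2\bar p+1}{\bar p+2},\qquad \gamma_0:=\max\{\gamma,\gamma'\}.
\]
Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\varrho,\beta,p,q,L$.

\begin{theorem}\label{T2}
Let $P\in\cP$ and $t\ge1$.
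\begin{enumerate}
\item[(a)] Let $n\ge2$ and $\sigma=n^{-\gamma/\beta}$. Take the hinge loss and $\lambda\ge1$, or more generally any $\psi$ as in Assumption \ref{Aloss} and any $\lambda$ with $\osc_\psi(\lambda)\le1/n$. Then $\|\cE(\fz)\|_{L_t}\lesssim tn^{-\gamma}$.
\item[(b)] Let $n\ge4$. On the first $\lfloor n/2\rfloor$ objects, compute \eqref{fz} with the hinge loss, $\lambda=1$ and $\sigma=2^{-j}$, for $0\le j\le\lceil\log^2n\rceil$. Among these rules, let $\widetilde f_{\mathbf z}$ minimize the empirical ranking risk on the remaining objects. Then $\cE(\widetilde f_{\mathbf z})\lesssim tn^{-\gamma}$ with probability at least $1-2e^{-t}$.
\end{enumerate}
\end{theorem}

In the case $q=\infty$ of \cite{LS}, $|\eta|$ is bounded below almost everywhere. Assumption \ref{Anoise} then holds with $p=q=1$, and we get the exponent $\beta/(\beta+\varrho)$ in place of $\beta/(\beta+2\varrho)$.

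Write $\mathfrak M_n(\cP):=\inf_{\hat f}\sup_{P\in\cP}\E\,\cE(\hat f)$, where the infimum is over all jointly measurable estimators based on $n$ objects. Below, $L_0$ is a constant depending only on $d,\varrho,\beta,p,q$.

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] If $\beta q>\varrho(q+1)$, then $\cP$ is empty.
\item[(b)] If $\beta q\le\varrho(q+1)$, $\beta q<d(q+1)$ and $L\ge L_0$, then $\mathfrak M_n(\cP)\asymp n^{-\gamma}$.
\end{enumerate}
\end{theorem}

By (a), the exponent in \eqref{old} is at most $(q+1)/(3q+2)\le1/2$ whenever its hypotheses can be met. Even the optimal exponent obeys $\gamma\le(q+1)/(2q+2-\bar p)$, which is $1/2$ for $p=0$ and never exceeds $2/3$. The obstruction is that Assumption \ref{Anoise} counts ties as noise, although they cost nothing. For $q>0$ it excludes, for instance, every model with finitely many conditional label laws. This suggests a weaker condition.

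\begin{assumption}\label{Aties}
The two inequalities of Assumption \ref{Anoise} hold with $0<|\eta|\le s$ in place of $|\eta|\le s$.
\end{assumption}

Let $\cP_0\supset\cP$ be the class defined by Assumptions \ref{Amargin}--\ref{Aties}. The \emph{pairwise histogram rule} $f^{\rm hist}_{\mathbf z}$ takes the value $\frac1{n(n-1)}\sum_{i\ne j}S_{ij}\I_Q(X_i,X_j)$ on the cell $Q$.

\begin{theorem}\label{T4}
For all $0\le p\le q<\infty$, $\beta>0$, $0<\varrho\le d$ and $L\ge L_0$,
\[
\mathfrak M_n(\cP_0)\asymp n^{-\gamma_0}.
\]
Moreover, let $L\ge1$, $P\in\cP_0$, $n\ge2$ and $t\ge1$, and choose $\psi,\lambda$ as in Theorem \ref{T2}(a). Then
\begin{align*}
\|\cE(f^{\rm hist}_{\mathbf z})\|_{L_t}&\lesssim tn^{-\gamma_0}&&\text{for }\sigma=n^{-\gamma_0/\beta},\\
\|\cE(\fz)\|_{L_t}&\lesssim tn^{-\gamma_0}\log^{\varrho/2}(en)&&\text{for }\sigma=n^{-\gamma_0/\beta}\log^{-1/2}(en).
\end{align*}
\end{theorem}

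Clearing denominators shows that $\gamma-\gamma'$ has the sign of $(1-\bar p)\big(\varrho(q+1)-\beta(2\bar p-q)\big)$. Thus
\begin{equation}\label{elbow}
\gamma'>\gamma\quad\Longleftrightarrow\quad p<1\ \text{ and }\ \beta(2p-q)>\varrho(q+1).
\end{equation}

Theorem \ref{T1} also applies under smoothness. Away from ties, the Bayes rule of the square loss is $\eta(x,x')/\mathbb P(Y\ne Y'\mid x,x')$.

\begin{corollary}\label{C1}
Let Assumptions \ref{Anoise} and \ref{Adim} hold, and let $0<\alpha<1$. Suppose that this Bayes rule has an extension $f^*\in L_2(\R^{2d})$ with $\|f^*(\cdot+v)-f^*\|_{L_2(\mu)}\le L\|v\|^\alpha$ for all $v\in\R^{2d}$. Then the conclusions of Theorem \ref{T2} hold with $\beta:=2\alpha(q+1)/(q+2)$.
\end{corollary}

The hypothesis is the Besov condition of \cite[Theorem 4]{LS}. For $p=0$, the square loss and $\lambda\ge n^2$, the corollary raises the exponent $\frac{q+1}{q+2}\cdot\frac{2\alpha}{2\alpha+2\varrho}$ of that theorem to $\frac{q+1}{q+2}\cdot\frac{2\alpha}{2\alpha+\varrho}$ and removes its logarithm.

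\begin{remark}
Our bounds concern the ranking risk. For large $\lambda$ the function $\fz$ is small and its surrogate risk need not converge to the minimum, although the excess hinge risk of $\sgn\fz$ equals $2\cE(\fz)$. We do not treat smoothness $\alpha\ge1$. We prove no lower bound for $q=\infty$, nor for $\cP$ when $\beta q=d(q+1)$. We also leave open whether the Gaussian estimator needs the logarithm in Theorem \ref{T4}.
\end{remark}

\section{Discussions on Related Work}\label{S3}

Fast rates in ranking go back to Cl\'emen\c con, Lugosi and Vayatis \cite{CLV}. They observed that the relevant variance is that of the Hoeffding projection of the loss, and that a global noise condition makes it small. We use this idea in Subsection \ref{Sadapt}. Oracle inequalities for convex and Lipschitz losses were developed in \cite{Rej,LS,ZHFWZ}, and hinge loss ranking with neural networks in \cite{HZFZ}. These analyses pay for the capacity of a class of functions of pairs, which in \cite{LS} produces the term $2\varrho$. The optimal rate in \cite{ZHFWZ} concerns pairwise least squares, where the target has the form $g(x)-g(x')$. Cl\'emen\c con and Robbiano \cite{CR} studied plug-in rules and a lower bound under $\mathbf{NA}$, for binary labels and a smooth regression function. Theorems \ref{T2}--\ref{T4} assume no scoring function, transitivity or smoothness.

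Under the global condition with $p=q$, Lei and Shi \cite[Section 5.5]{LS} improve their variance exponent $\tau$. Their oracle inequality then gives the rate exponent $\beta/(\beta(2-\tau)+2\varrho)$, with $\tau\le\max\{q,2q/(2q+1)\}$ for $q\le1$. In comparison, $\gamma=\beta/(\beta(2-\tau^*)+\varrho)$ with $\tau^*=2q/(q+1)$, so for $0<q<1$ both terms of the denominator decrease. Their example $Y=X+\xi$, with $X,\xi$ independent and uniform on $[0,1]$, has $p=q=\varrho=1$ and $\beta=2$. There \eqref{old} gives the exponent $2/5$, their refinement gives every exponent below $1/2$, and Theorem \ref{T2} gives $2/3$.

For binary classification in dimension $\varrho$, Hamm and Steinwart \cite{HS} obtain the exponent $\beta(q+1)/(\beta(q+2)+\varrho(q+1))$, up to logarithms. This equals $\gamma$ for $p=0$ and is strictly smaller than $\gamma$ for $p>0$. That a kernel average over pairs has the variance of a $d$-dimensional smoother is known in dyadic regression; see Graham, Niu and Powell \cite{GNP}, who assume a density and smoothness.

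Several of our tools have earlier sources. A strongly regularized support vector machine is a kernel mean classifier, and smooth convex losses give the same limit; see van Rooyen, Menon and Williamson \cite{RMW}. Lemma \ref{Llin} is a quantitative pairwise form of this fact. Inequality \eqref{cover} adapts the covering lemma of Devroye and Krzy\.zak \cite{DK}. The integral in $\mathcal A(\sigma,T)$ is modelled on the geometric noise condition of Steinwart and Scovel \cite{SS}. Blaschzyk and Steinwart \cite{BS} analyze histogram classifiers under margin-noise conditions, separating cells near to and far from the boundary, and select the width by validation. Our lower bounds use Assouad's method, as in Audibert and Tsybakov \cite{AT}. The added difficulty is that $\eta$ cannot be prescribed freely: it must arise from comparing independent real labels.

\section{Proof of the Oracle Inequality}\label{S4}

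In this section hidden constants depend only on $d$. For a bounded measurable $g$ on $\X^2$ write
\[
U(g):=\frac1{n(n-1)}\sum_{i\ne j}S_{ij}\,g(X_i,X_j),\qquad \xi(g):=U(g)-\int g\eta\,d\mu ,
\]
so that $\E\xi(g)=0$. Let $\hat\mu:=\frac1{n(n-1)}\sum_{i\ne j}\delta_{(X_i,X_j)}$.

\subsection{Linearization and Error Decomposition}

\begin{lemma}\label{Llin}
For all $w\in\X^2$,
\[
\Big|\frac{2\lambda}{|\psi'(0)|}\fz(w)-U(G_w)\Big|\le\osc_\psi(\lambda)\int G_w\,d\hat\mu .
\]
\end{lemma}

\begin{proof}
Comparison with $f=0$ gives $\lambda\|\fz\|_{K^\sigma}^2\le\psi(0)$. Since $K^\sigma(w,w)\le1/2$, we get $\|\fz\|_\infty\le\sqrt{\psi(0)/(2\lambda)}$. The objective in \eqref{fz} is a sum of continuous convex functions, so optimality provides $c_{ij}\in\partial\psi(S_{ij}\fz(X_i,X_j))$ with
\[
\frac{2\lambda}{|\psi'(0)|}\fz(w)=\frac1{n(n-1)}\sum_{i\ne j}\frac{c_{ij}}{\psi'(0)}\,S_{ij}\,\frac{G_w(X_i,X_j)-G_w(X_j,X_i)}2 .
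\]
Each ratio $c_{ij}/\psi'(0)$ is within $\osc_\psi(\lambda)$ of $1$. Replacing all of them by $1$ gives $U(G_w)$, because $S_{ji}=-S_{ij}$.
\end{proof}

Let $\mathcal L$ be the union of the cells outside $\cQ$. Define
\[
M(w):=\int G_w\,d\nu,\qquad D_Q(w):=\Big(|\xi(G_w\I_Q)|-\frac12\int_QG_w\,d\nu\Big)_+,
\]
and the random measure $\hat\tau:=\I_{\mathcal L}\cdot(\mu+\hat\mu)+\osc_\psi(\lambda)\hat\mu$. The term $D_Q(w)$ is the amount by which the noise coming from $Q$ exceeds half of its signal.

\begin{lemma}\label{Ldec}
If $\eta(w)\ne0$ and $\eta(w)\fz(w)\le0$, then
\begin{equation}\label{dec}
\frac12M(w)\le2\int_{\{u:\,\eta(w)\eta(u)<0\}}G_w\,d\nu+\sum_{Q\in\cQ}D_Q(w)+\int G_w\,d\hat\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\sgn\eta(w)$, so that $s\eta=|\eta|-2|\eta|\I_{\{s\eta<0\}}$. Splitting $U(G_w)$ over the cells gives
\[
sU(G_w)\ge\sum_{Q\in\cQ}\Big(\int_QG_w\,d\nu-|\xi(G_w\I_Q)|\Big)-2\int_{\{s\eta<0\}}G_w\,d\nu-\int_{\mathcal L}G_w\,d\hat\mu .
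\]
Each summand is at least $\frac12\int_QG_w\,d\nu-D_Q(w)$. Hence the sum is at least $\frac12M(w)-\int_{\mathcal L}G_w\,d\mu-\sum_{Q\in\cQ}D_Q(w)$. On the other hand, $sU(G_w)\le\osc_\psi(\lambda)\int G_w\,d\hat\mu$ by Lemma \ref{Llin}.
\end{proof}

\subsection{Bounding the Fluctuation on a Cell}

We use the moment form of Bernstein's inequality \cite[Theorems 2.3 and 2.10]{BLM}. If $W_1,\dots,W_l$ are i.i.d., $|W_i|\le1$ and $\E W_i^2\le m$, then for $r\ge1$,
\begin{equation}\label{bern}
\Big\|\frac1l\sum_{i=1}^l(W_i-\E W_i)\Big\|_{L_r}\lesssim\sqrt{\frac{rm}l}+\frac rl .
\end{equation}

\begin{lemma}\label{Lcell}
Let $Q=R\times R'\in\cQ$, and let $g$ be measurable with $|g|\le\I_Q$. Then for $0<y\le1$,
\[
\big\|\big(|\xi(g)|-y\,\nu(Q)\big)_+\big\|_{L_t}\lesssim y^{-2}\Lambda_Q .
\]
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,n\}$ with $|I|=\lfloor n/2\rfloor$, let
\[
V_I:=\frac1{|I|\,|I^c|}\sum_{i\in I}\sum_{j\in I^c}S_{ij}\,g(X_i,X_j),\qquad \hat m:=\frac1{|I^c|}\sum_{j\in I^c}\I_{R'}(X_j).
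\]
Both $I$ and $I^c$ have at least $n/3$ elements. For $r=3t$, $l\ge n/3$ and $m=m_R\ge t/n$, the right side of \eqref{bern} is $\lesssim m_R\epsilon_R$, and likewise for $R'$. In particular $\|\hat m\|_{L_{3t}}\lesssim m_{R'}$.

Condition on the objects indexed by $I^c$. Then $V_I$ is an average over $i\in I$ of i.i.d.\ terms bounded in absolute value by $\hat m\,\I_R(X_i)$. Its conditional mean $\bar V_I$ is an average over $j\in I^c$ of i.i.d.\ terms bounded in absolute value by $m_R\I_{R'}(X_j)$. Two applications of \eqref{bern}, the first one conditional, give
\[
\|V_I-\bar V_I\|_{L_{3t}}\lesssim m_R\epsilon_R\|\hat m\|_{L_{3t}}\lesssim\mu(Q)\epsilon_R,\qquad
\|\bar V_I-\E V_I\|_{L_{3t}}\lesssim\mu(Q)\epsilon_{R'} .
\]
By symmetry, $U(g)$ is the average of $V_I$ over all $I$. Therefore $\|\xi(g)\|_{L_{3t}}\lesssim\mu(Q)\epsilon_Q$, which proves the claim if $h_Q=\epsilon_Q$. Otherwise $\Lambda_Q=(\mu(Q)\epsilon_Q)^3/\nu(Q)^2$, and the claim follows from
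$(|\xi(g)|-y\nu(Q))_+\le|\xi(g)|^3/(y\nu(Q))^2$.
\end{proof}

\subsection{Summing over the Cells}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $\nu\ne0$, so that $M>0$. Put $d\tilde\nu:=d\nu/M$. A cell $Q'$ has diameter $\sqrt{2d}\,\sigma$, so $M\ge e^{-2d}\nu(Q')$ on $Q'$, and hence $\tilde\nu(Q')\le e^{2d}$. Thus for every cell $Q$ and every $u\in Q$,
\begin{equation}\label{cover}
\int e^{-\frac{\|w-u\|^2}{4\sigma^2}}d\tilde\nu(w)\le\int e^{-\frac{\dist(w,Q)^2}{4\sigma^2}}d\tilde\nu(w)\le e^{2d}\sum_{Q'}e^{-\frac{\dist(Q',Q)^2}{4\sigma^2}}\lesssim1 .
\end{equation}
By \eqref{excess} and Lemma \ref{Ldec}, $\cE(\fz)$ is at most $\nu(\X^2\setminus T)$ plus twice the $\tilde\nu$-integral over $T$ of the right side of \eqref{dec}. We bound the three resulting terms.

\emph{Pairs of the opposite sign.} If $w\in T$ and $\eta(w)\eta(u)<0$, then
\[
G_w(u)\le e^{-\Delta_T(u)^2/(2\sigma^2)}e^{-\|w-u\|^2/(2\sigma^2)} .
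\]
By Fubini's theorem and \eqref{cover}, the first term is $\lesssim\int e^{-\Delta_T^2/(2\sigma^2)}d\nu$.

\emph{Cells in $\cQ$.} Let $r:=\dist(w,Q)/\sigma$. On $Q$ we have $e^{-(r+\sqrt{2d})^2}\le G_w\le e^{-r^2}$. Lemma \ref{Lcell}, with $g=e^{r^2}G_w\I_Q$ and $y=\frac12e^{-2\sqrt{2d}\,r-2d}$, gives
\[
\|D_Q(w)\|_{L_t}\lesssim e^{-r^2+4\sqrt{2d}\,r}\Lambda_Q\lesssim e^{-r^2/2}e^{-r^2/4}\Lambda_Q .
\]
For $w\in T$ we have $r\ge\dist(Q,T)/\sigma$. Minkowski's integral inequality and \eqref{cover} now yield
\[
\Big\|\int_T\sum_{Q\in\cQ}D_Q\,d\tilde\nu\Big\|_{L_t}\lesssim\sum_{Q\in\cQ}e^{-\dist(Q,T)^2/(2\sigma^2)}\Lambda_Q .
\]

\emph{The remainder.} By Fubini's theorem and \eqref{cover}, the third term is $\lesssim\hat\tau(\X^2)$. Let $m_0$ and $\hat m_0$ be the true and empirical masses of the union of the cubes that are not heavy. Then $\hat\tau(\X^2)\le2m_0+2\hat m_0+\osc_\psi(\lambda)$. Finally $m_0\le Nt/n$, and $\|\hat m_0\|_{L_t}\lesssim Nt/n$ by \eqref{bern}.
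\end{proof}

\section{Deriving the Learning Rates}\label{S5}

Put $\kappa:=(q+1)/(q+2-\bar p)$ and $\kappa':=(2\bar p+1)/(\bar p+2)$. Both lie in $(0,1]$, and
\begin{equation}\label{balance}
\kappa\,(1-\gamma\varrho/\beta)=\gamma,\qquad \kappa'-\gamma'\varrho/\beta=\gamma' .
\end{equation}
Since $L\ge1$, Assumptions \ref{Anoise} and \ref{Aties} remain true with $\bar p$ in place of $p$. Assumption \ref{Adim} gives $N\le3^dL\sigma^{-\varrho}$ for $\sigma\le1$.

\subsection{Bounding the Sample Error}

\begin{proposition}\label{Psum}
Either let Assumption \ref{Anoise} hold and $\cQ'=\cQ$, or let Assumption \ref{Aties} hold and $\cQ'$ consist of the cells in $\cQ$ that contain no tie. Then
\[
\sum_{Q\in\cQ'}\Lambda_Q\lesssim\Gamma:=\min\big\{(Nt/n)^\kappa,\ N(t/n)^{\kappa'}\big\}.
\]
\end{proposition}

\begin{proof}
The mean of $|\eta|$ on $Q$ is at most $h_Q$, so Markov's inequality gives
\begin{equation}\label{half}
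\mu(Q)\le2\mu\big(Q\cap\{|\eta|\le2h_Q\}\big).
\end{equation}
In both cases of the proposition, the noise condition applies to these sets for $Q\in\cQ'$. Fix $s>0$. Since $\Lambda_Q\le h_Q\mu(Q)$, the cells with $h_Q\le s$ contribute at most $2Ls(2s)^q$.

Consider the cells with $h_Q>s$. By symmetry it suffices, at the cost of a factor $2$, to count those $Q=R\times R'$ with $\epsilon_Q=\epsilon_R$. Fix $R$ and let $s_R:=\max\{s,\epsilon_R\}$, so that $h_Q\ge s_R$. By \eqref{half} and the global noise condition, the cells with $2^js_R\le h_Q<2^{j+1}s_R$ have total mass at most $2Lm_R(2^{j+2}s_R)^{\bar p}$. As $m_R\epsilon_R^2=t/n$, the contribution of $R$ is
\[
\lesssim m_R\epsilon_R^3\sum_{j\ge0}(2^js_R)^{\bar p-2}\lesssim\frac tn\,s_R^{\bar p-1}\le\frac tn\,s^{\bar p-1}.
\]
Summing over $R$, we obtain
\begin{equation}\label{twoterms}
\sum_{Q\in\cQ'}\Lambda_Q\lesssim s^{q+1}\,\I\{h_Q\le s\text{ for some }Q\in\cQ'\}+\frac{Nt}n\,s^{\bar p-1}.
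\end{equation}
The choice $s^{q+2-\bar p}=Nt/n$ gives the first bound.

For the second, suppose $h_Q\le s$ for some $Q=R\times R'\in\cQ'$. Then $\epsilon_{R'}\le s$, that is, $m_{R'}\ge t/(ns^2)$. But \eqref{half} and the global noise condition give $m_Rm_{R'}\le4Lm_Rs^{\bar p}$. Hence $s^{\bar p+2}\ge t/(4Ln)$. So for $s^{\bar p+2}=t/(5Ln)$ the indicator in \eqref{twoterms} vanishes, and the other term is $\lesssim N(t/n)^{\kappa'}$.
\end{proof}

\subsection{Learning Rates with a Prescribed Width}

For every $T$ we have $\Delta_T\ge\Delta$. Under Assumption \ref{Amargin} it follows that
\begin{equation}\label{approx}
\int e^{-\Delta_T^2/(2\sigma^2)}d\nu\le\int_0^\infty e^{-y}\,\nu\big(\Delta<\sigma\sqrt{2y}\big)\,dy\lesssim\sigma^\beta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
Take $T=\{\eta\ne0\}$, so that $\mathcal A(\sigma,T)\lesssim\sigma^\beta$. For $\sigma\le1$, Theorem \ref{T1} and Proposition \ref{Psum} give
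\begin{equation}\label{anysigma}
\|\cE(\fz)\|_{L_t}\lesssim\sigma^\beta+\Big(\frac t{n\sigma^\varrho}\Big)^\kappa+\frac t{n\sigma^\varrho}.
\end{equation}
For $\sigma\asymp n^{-\gamma/\beta}$, each term is $\lesssim tn^{-\gamma}$ by \eqref{balance}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T4}]
Let $\cQ'$ be the family of cells in $\cQ$ without ties. For the Gaussian estimator take
$T:=\{\Delta\ge\sigma(\sqrt{2d}+\sqrt{2\log n})\}$. It contains no tie, since $\Delta=0$ at ties. By Assumption \ref{Amargin} and \eqref{approx},
\[
\mathcal A(\sigma,T)\lesssim\sigma^\beta\log^{\beta/2}(en)=n^{-\gamma_0}.
\]
A cell containing a tie has distance at least $\sigma\sqrt{2\log n}$ from $T$. Since $\Lambda_Q\le\mu(Q)$, such cells contribute at most $1/n$ to the sum in Theorem \ref{T1}. Therefore
\begin{equation}\label{tiebound}
\|\cE(\fz)\|_{L_t}\lesssim n^{-\gamma_0}+\Gamma+Nt/n .
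\end{equation}
Now insert $N\lesssim n^{\gamma_0\varrho/\beta}\log^{\varrho/2}(en)$ and use \eqref{balance}, taking the first entry of $\Gamma$ if $\gamma_0=\gamma$ and the second otherwise.

For the histogram rule, the cells on which $\sgn\eta$ is not a nonzero constant lie in $\{\Delta\le\sqrt{2d}\,\sigma\}$, so their total $\nu$-mass is $\lesssim\sigma^\beta=n^{-\gamma_0}$. The cells outside $\cQ$ have total mass at most $2Nt/n$. Every other cell $Q$ is in $\cQ'$, and $\eta f^{\rm hist}_{\mathbf z}\le0$ on $Q$ forces $|\xi(\I_Q)|\ge\nu(Q)$. So $Q$ contributes at most $2(|\xi(\I_Q)|-\nu(Q)/2)_+$ to \eqref{excess}. By Lemma \ref{Lcell} and Proposition \ref{Psum}, \eqref{tiebound} holds for $f^{\rm hist}_{\mathbf z}$, now with $N\lesssim n^{\gamma_0\varrho/\beta}$.
\end{proof}

\subsection{Choosing the Width by Validation}\label{Sadapt}

For skew-symmetric $f$, define the symmetric kernel
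\[
\varphi_f((x,y),(x',y')):=\tfrac12\sgn(y-y')\big(\sgn\eta(x,x')-\sgn f(x,x')\big).
\]
Averaged over the two orders of a pair, the ranking loss of $f$ equals $\frac12|\sgn(y-y')|-\frac12\sgn(y-y')\sgn f(x,x')$. Hence $\E\varphi_f=\cE(f)$, and minimizing the empirical ranking risk amounts to minimizing the $U$-statistic of $\varphi_f$. Also $|\varphi_f|\le\I\{\eta f\le0\}$ and $\nu(\eta f\le0)\le2\cE(f)$.

\begin{lemma}\label{Lvar}
Let Assumption \ref{Anoise} hold, let $f$ be skew-symmetric, and put $v(x):=P_\X\{x':(\eta f)(x,x')\le0\}$. Then $\E v(X)^2\lesssim s^{\bar p+q}+s^{\bar p-1}\cE(f)$ for all $s>0$.
\end{lemma}

\begin{proof}
We have $\E v=\mu(\eta f\le0)\le Ls^q+2\cE(f)/s$. This handles the set $\{v\le2Ls^{\bar p}\}$, where $v^2\le2Ls^{\bar p}v$. Outside that set, necessarily $\bar p>0$, and $v(x)=2Ly^{\bar p}$ for some $y>s$. By the global noise condition,
\[
r(x):=\int\big(|\eta|\,\I\{\eta f\le0\}\big)(x,x')\,dP_\X(x')\ge y\big(v(x)-Ly^{\bar p}\big)=yv(x)/2 .
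\]
So $v(x)^2\le4Ly^{\bar p-1}r(x)\le4Ls^{\bar p-1}r(x)$ there. Since $\E r\le2\cE(f)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
We use the inequality of Arcones \cite{Arc}. Let $\varphi$ be a symmetric kernel with $|\varphi|\le1$, and let $\zeta^2$ be the variance of its conditional mean given one argument. For $t'\ge1$, with probability at least $1-e^{-t'}$, its $U$-statistic on $l\ge2$ objects is within $c(\sqrt{\zeta^2t'/l}+t'/l)$ of its mean, where $c$ is absolute.

Condition on the training half, and let $\widehat\cE(f)$ be the $U$-statistic of $\varphi_f$ on the validation half. Its $\zeta^2$ is at most $\E v^2$. Put $\delta:=t\log n/n$. By Lemma \ref{Lvar} and a union bound, with probability at least $1-e^{-t}$ every candidate satisfies
\[
|\widehat\cE(f)-\cE(f)|\lesssim\sqrt{\delta s^{\bar p-1}\big(s^{q+1}+\cE(f)\big)}+\delta .
\]
Take $s^{q+2-\bar p}=\delta$, so that $\delta s^{\bar p-1}=s^{q+1}=\delta^\kappa$. Then $|\widehat\cE(f)-\cE(f)|\le\frac12\cE(f)+c'(\delta^\kappa+\delta)$ with $c'\lesssim1$. Consequently, for every candidate $f$,
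\[
\cE(\widetilde f_{\mathbf z})\le3\cE(f)+4c'(\delta^\kappa+\delta).
\]
Since $\gamma<\kappa\le1$, the last term is $\lesssim tn^{-\gamma}$. For $n$ above a constant, the grid contains a width within a factor $2$ of $n^{-\gamma/\beta}$, and we apply \eqref{anysigma} to that candidate. For smaller $n$ the claim follows from $\cE\le1$.
\end{proof}

\subsection{Bounding the Approximation Error under Smoothness}

\begin{proof}[Proof of Corollary \ref{C1}]
The proof of Theorem \ref{T2} used Assumption \ref{Amargin} only to find $T$ with $\mathcal A(\sigma,T)\lesssim\sigma^\beta$. Let $\bar f_Q$ be the Lebesgue mean of $f^*$ over the cell $Q$, and put
\[
T:=\bigcup_Q\{w\in Q\cap\X^2:\eta(w)\bar f_Q>0\},\qquad
F(u):=\sum_Qe^{-\dist(u,Q)^2/(2\sigma^2)}|f^*(u)-\bar f_Q|^2 .
\]
If $u+v\in Q$, then $\|v\|^2\le2\dist(u,Q)^2+4d\sigma^2$. By Jensen's inequality and Fubini's theorem,
\[
\int F\,d\mu\le e^d\sigma^{-2d}\int_{\R^{2d}}e^{-\|v\|^2/(4\sigma^2)}\|f^*(\cdot+v)-f^*\|_{L_2(\mu)}^2\,dv\lesssim\sigma^{2\alpha}.
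\]
Away from ties, $f^*$ has the sign of $\eta$ and $|f^*|\ge|\eta|$. So $\eta(u)\bar f_Q\le0$ implies $|f^*(u)-\bar f_Q|\ge|\eta(u)|$. This applies to the cell of $u$ when $u\notin T$, and to the cell of any $w\in T$ with $\eta(w)\eta(u)<0$. Hence $\chi:=\max\{\I_{\X^2\setminus T},e^{-\Delta_T^2/(2\sigma^2)}\}$ satisfies $\chi\eta^2\le F$. Splitting at $|\eta|=s$ gives
\[
\mathcal A(\sigma,T)\le2\int\chi|\eta|\,d\mu\lesssim s^{q+1}+\sigma^{2\alpha}/s .
\]
The choice $s^{q+2}=\sigma^{2\alpha}$ makes this $\lesssim\sigma^\beta$.
\end{proof}

\section{Deriving the Lower Bounds}\label{S6}

\subsection{Compatibility of the Noise Conditions}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
Let $P\in\cP$ and $0<s\le1$. Partition $\X$ into at most $Ls^{-\varrho}$ Borel sets $E_i$ of sup-norm diameter at most $2s$, and put $E:=\bigcup_iE_i\times E_i$. By the Cauchy--Schwarz inequality, $\mu(E)\ge s^\varrho/L$. Since $\eta(x,x)=0$, we have $\Delta(x,x')\le\|x-x'\|\le2\sqrt d\,s$ on $E$, so $\nu(E)\lesssim s^\beta$. With $y=s^{\beta/(q+1)}$,
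\[
s^\varrho/L\le\mu(E)\le Ly^q+\nu(E)/y\lesssim s^{\beta q/(q+1)}.
\]
Letting $s\to0$ gives $\beta q\le\varrho(q+1)$.
\end{proof}

In the rest of this section, hidden constants do not depend on $L$.

\subsection{Constructing the Labels and the Domain}

Let $\Omega:=\{0,1\}^{\mathbb N}$. Let $\ell=\ell(\omega,\omega')\ge1$ be the first index at which $\omega$ and $\omega'$ differ, with $\ell=\infty$ if they are equal. A \emph{cylinder of length $k$} is obtained by fixing the first $k$ digits. Call $\zeta:\Omega^2\to[-1,1]$ \emph{realizable} if there is a Markov kernel from $\Omega$ to $[0,1]$ such that $\zeta(\omega,\omega')=\E\sgn(Y-Y')$ for independent labels $Y,Y'$ drawn at $\omega,\omega'$.

\begin{lemma}\label{Lreal}
\begin{enumerate}
\item[(i)] If $u:\Omega\to[0,1]$ is measurable, then $u(\omega)-u(\omega')$ is realizable.
\item[(ii)] If $\zeta$ is realizable and $k\ge1$, then $\frac12\zeta\,\I\{\ell\ge k\}$ is realizable.
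\item[(iii)] If $\zeta_1,\zeta_2,\dots$ are realizable and $(\pi_k)$ is a probability vector, then $\sum_k\pi_k^2\zeta_k$ is realizable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use a Bernoulli label with mean $u(\omega)$.

For (ii), number the cylinders of length $k-1$ by $j=1,2,\dots$. On cylinder $j$, replace the label $Y$ by $2j\varsigma+Y$, where $\varsigma$ is an independent fair sign. If two objects lie in different cylinders, the sign $\varsigma$ of the one with the larger $j$ decides the comparison, whose mean is thus $0$. If they lie in the same cylinder, their signs agree with probability $1/2$, and then the old labels decide. The two cases of disagreement cancel. An increasing affine map returns all labels to $[0,1]$.

For (iii), fix disjoint subintervals of $[0,1]$. Draw $k$ with probability $\pi_k$, draw a label realizing $\zeta_k$, and move it into the $k$th interval by an increasing affine map. For $k\ne k'$, the contributions of the index pairs $(k,k')$ and $(k',k)$ cancel.
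\end{proof}

\begin{lemma}\label{Lembed}
Let $0<\varrho_1\le\varrho$, $\varrho_1<d$ and $k_1\in\mathbb N$. Put $\delta_k:=2^{-k/\varrho_1}+2^{-k_1/\varrho}\,\I\{k\le k_1\}$. There is a continuous map $x:\Omega\to[0,c]^d$ with
\[
\delta_\ell\le\|x(\omega)-x(\omega')\|_\infty\le c\,2^{-\ell/\varrho}\qquad(\omega\ne\omega'),
\]
where $c$ depends only on $d$ and $\varrho_1$.
\end{lemma}

\begin{proof}
Let $H_k:=\sum_{i\ge0}2^i\delta_{k+id}$. Since $\varrho_1<d$ and $\varrho_1\le\varrho\le d$,
\[
H_k\le\frac{2^{-k/\varrho_1}}{1-2^{1-d/\varrho_1}}+2\cdot2^{(k_1-k)/d-k_1/\varrho}\,\I\{k\le k_1\}\le c\,2^{-k/\varrho}.
\]
Also $H_k=\delta_k+2H_{k+d}$. Let $e_k$ be the standard basis vector of $\R^d$ whose index is congruent to $k$ modulo $d$, and set
\[
x(\omega):=\sum_{k\ge1}\omega_k(H_k-H_{k+d})\,e_k .
\]
In each coordinate the coefficients are positive and telescope. This gives the range of $x$ and the upper bound. In direction $e_\ell$, the two images differ by at least $(H_\ell-H_{\ell+d})-H_{\ell+d}=\delta_\ell$.
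\end{proof}

\subsection{A Hypercube of Distributions}

\begin{proof}[Proof of Theorem \ref{T3}(b) and of the lower bound in Theorem \ref{T4}]
The upper bounds are the cases $t=1$ of the results of Section \ref{S5}. We prove both lower bounds with one construction. Under the hypotheses of Theorem \ref{T3}(b) we have $\gamma_0=\gamma$, by \eqref{elbow} and $2p-q\le q$.

We call the setting of Theorem \ref{T3}(b) with $q>0$ the \emph{tie-free case}, and there we put $\varrho_1:=\beta q/(q+1)$. Otherwise we put $\varrho_1:=\varrho/2$ and construct distributions in $\cP_0$. This suffices, since $\cP=\cP_0$ for $q=0$.

\emph{Step 1: parameters.} Let $m:=n^{\gamma_0\varrho/\beta}$ and $k_1:=2+\lfloor\log_2m\rfloor$. We choose an integer $2\le k_0\le k_1$ and numbers $0<b\le a\le1$, $0<\varepsilon\le1$ such that
\begin{equation}\label{par}
a2^{-k_0}\lesssim\varepsilon^p,\quad ab2^{-k_0}\lesssim\varepsilon^q,\quad nb2^{-k_1}\varepsilon^2\lesssim1,\quad
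\varepsilon ab2^{-k_0}\asymp2^{-k_1\beta/\varrho}\asymp n^{-\gamma_0}.
\end{equation}
\begin{itemize}
\item If $p\ge1$, then $\gamma_0=\beta/(\beta+\varrho)$. Take $\varepsilon=a=1$, $k_0=2$ and $b=n^{-\gamma_0}$, so that $nb=m$.
\item If $p<1$ and $\beta(2p-q)\le\varrho(q+1)$, then $\gamma_0=\gamma$. Take
\[
\varepsilon=n^{-\gamma/(q+1)},\quad k_0=2+\lfloor(2p-q)_+\log_2(1/\varepsilon)\rfloor,\quad a=\varepsilon^{\min\{p,q-p\}},\quad b=\varepsilon^{q-p}.
\]
The case hypothesis gives $k_0\le k_1$. Moreover $a2^{-k_0}\asymp\varepsilon^p$, and $nb\varepsilon^2=m$ by \eqref{balance}.
\item If $p<1$ and $\beta(2p-q)>\varrho(q+1)$, then $\gamma_0=\gamma'$. Take $\varepsilon=n^{-1/(p+2)}$, $k_0=k_1$ and $a=b=m\varepsilon^p$. The case hypothesis gives $m=\varepsilon^{-\varrho(2p+1)/(\beta+\varrho)}\le\varepsilon^{q-2p}$, so $a=b\le\varepsilon^{q-p}\le1$. Moreover $a2^{-k_0}\asymp\varepsilon^p$, $nb\varepsilon^2=m$ and $m\varepsilon^{2p+1}=n^{-\gamma'}$.
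\end{itemize}
In each case \eqref{par} follows.

\emph{Step 2: the marginal.} Identify $\Omega$ with its image $\X$ under the map of Lemma \ref{Lembed}. This compact set is the union of $2^k$ cylinders of diameter at most $c2^{-k/\varrho}$, for every $k$. So Assumption \ref{Adim} holds with a constant independent of $n$. Let
\[
A:=\{\omega_1=1,\ \omega_{k_0}=0\},\qquad B:=\{\omega_1=1,\ \omega_{k_0}=1\},\qquad \Sigma:=\{(\omega,\omega'):\omega_1=1,\ \ell=k_0\}.
\]
With respect to fair coin tossing, let $P_\X$ have density $a$ on $A$, $b$ on $B$, and $2-(a+b)/2$ on $\{\omega_1=0\}$. The density is at most $2$, so
\begin{equation}\label{tail}
P_\X\{\omega':\ell(\omega,\omega')\ge k\}\le2^{2-k}\qquad\text{for all }\omega\text{ and }k .
\end{equation}
The symmetric set $\Sigma$ lies in $(A\times B)\cup(B\times A)$. Each of its sections has mass at most $a2^{-k_0}$, and $\mu(\Sigma)=ab2^{-k_0-1}$. Split $B$ into cylinders $B_1,\dots,B_J$ of length $k_1$, each of mass $b2^{-k_1}$.

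\emph{Step 3: the labels.} For $\theta\in\{-1,1\}^J$, let $u_\theta:=\frac12+\frac\varepsilon4\sum_j\theta_j\I_{B_j}$. Apply parts (i) and (ii) of Lemma \ref{Lreal} to $u_\theta$ with $k=k_0$, and to $1-u_\theta$ with $k=k_0+1$. Mixing the two by (iii), with equal weights, realizes
\[
\zeta_\theta(\omega,\omega'):=\tfrac18\big(u_\theta(\omega)-u_\theta(\omega')\big)\,\I\{\ell=k_0\}.
\]
This function vanishes off $\Sigma$ and equals $\varepsilon\theta_j/32$ on $\Sigma\cap(B_j\times A)$.

In the tie-free case we add a background that breaks the remaining ties. Let $u_k(\omega):=\omega_k$ for $k\ne k_0$, and $u_{k_0}(\omega):=(1-\omega_1)\omega_{k_0}$. Let $(\pi_k)$ be the probability vector proportional to $2^{-k/(2q)}$. By Lemma \ref{Lreal},
\[
\zeta^\circ(\omega,\omega'):=\sum_{k\ge1}\tfrac12\pi_k^2\big(u_k(\omega)-u_k(\omega')\big)\,\I\{\ell\ge k\}
\]
is realizable. Only the term $k=\ell$ can be nonzero. Thus $\zeta^\circ$ vanishes on $\Sigma$ and equals $\frac12\pi_\ell^2(\omega_\ell-\omega'_\ell)$ at all other pairs with $\omega\ne\omega'$. Outside the tie-free case, put $\zeta^\circ:=0$.

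Let $P_\theta$ have marginal $P_\X$ and the labels that realize $\eta=\frac14(\zeta_\theta+\zeta^\circ)$ through (iii).

\emph{Step 4: the noise conditions.} On $\Sigma$ we have $|\eta|=\varepsilon/128$. So $\Sigma$ meets $\{|\eta|\le s\}$ only when $s\ge\varepsilon/128$. In that event its mass is $\lesssim s^q$ and its sections have mass $\lesssim s^p$, by \eqref{par}. When $\zeta^\circ=0$, this proves Assumption \ref{Aties}. In the tie-free case $|\eta|\asymp2^{-\ell/q}$ off $\Sigma$. By \eqref{tail}, every section of $\{|\eta|\le s\}\setminus\Sigma$ then has mass $\lesssim\min\{1,s^q\}\le s^p$. This proves Assumption \ref{Anoise}.

The sequence $\delta_k$ decreases, so two points at distance less than $\delta_k$ share their first $k$ digits. Membership in $\Sigma$, and the sign of $\eta$ there, are determined by the first $k_1$ digits of the two objects. Hence $\Delta\ge2^{-k_1/\varrho}$ on $\Sigma$. Since $\nu(\Sigma)\lesssim2^{-k_1\beta/\varrho}$ by \eqref{par}, we get $\nu(\Sigma\cap\{\Delta<s\})\lesssim s^\beta$ for all $s>0$.

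Off $\Sigma$, the measure $\nu$ vanishes except in the tie-free case. There, changing digits after the $\ell$th does not change $\eta$, so $\Delta\ge2^{-\ell/\varrho_1}$. By \eqref{tail},
\[
\nu(\{\Delta<s\}\setminus\Sigma)\lesssim\sum_{k:\,2^{-k/\varrho_1}<s}2^{-k(1+1/q)}\lesssim s^{\varrho_1(q+1)/q}=s^\beta .
\]
Thus Assumption \ref{Amargin} holds. All constants are independent of $n$ and $\theta$, so every $P_\theta$ lies in the required class once $L\ge L_0$.

\emph{Step 5: testing.} A label at $\omega$ can be generated from two independent Bernoulli variables, with means $u_\theta(\omega)$ and $1-u_\theta(\omega)$, by a mechanism that does not involve $\theta$. The Kullback--Leibler divergence between the Bernoulli laws with means $\frac12\pm\frac\varepsilon4$ is at most their $\chi^2$-divergence, which is at most $\frac43\varepsilon^2$. If $\theta$ and $\theta'$ differ in one coordinate, data processing and \eqref{par} give
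\[
\mathrm{KL}(P_\theta^n,P_{\theta'}^n)\le3nb2^{-k_1}\varepsilon^2\lesssim1 .
\]
The two error probabilities of any test between these laws sum to at least $\frac12e^{-\mathrm{KL}}\gtrsim1$; see \cite[Lemma 2.6]{Tsy}.

Given an estimator $\hat f$, let $\hat\theta(w):=1$ if $\hat f(w)\ge0$ and $\hat\theta(w):=-1$ otherwise. Use \eqref{excess}, and for each $j$ pair the vectors $\theta$ that differ only in coordinate $j$. This gives
\[
2^{-J}\sum_\theta\E_\theta\,\cE(\hat f)\ge\frac\varepsilon{128}\sum_{j=1}^J\int_{\Sigma\cap(B_j\times A)}2^{-J}\sum_\theta P_\theta^n\big(\hat\theta(w)\ne\theta_j\big)\,d\mu(w)\gtrsim\varepsilon\mu(\Sigma).
\]
By \eqref{par}, $\varepsilon\mu(\Sigma)\asymp n^{-\gamma_0}$, which proves both lower bounds.
\end{proof}

The domain and the marginal above depend on $n$ but not on $\theta$. The lower bounds therefore hold even for estimators that know both.

\end{document}
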